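# Seven Symmetric Factors Suffice for Universal Equivariant Neural Networks on Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric powers of $\mathbb R^n$ are attractive hidden layers for equivariant neural networks, since they are far smaller than tensor powers. For the orthogonal group, however, they do not give universal networks in general, and classical invariant theory only guarantees universality for tensor products of about $n$ symmetric powers. In this paper, we show that products of seven symmetric powers suffice, in every dimension and for symmetric input tensors of every order. More generally, we determine the number of factors that any compact group needs, up to a constant factor. The proof rests on a structure theorem: in any Euclidean algebra whose products are closed under adjoints, four generic elements generate a subalgebra whose orthogonal complement multiplies back into it. As a consequence, we answer a question of Mendes and Radeschi on generalised polarisations for seven or more vector variables.

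## 1. Introduction

The choice of hidden representations governs both the cost of an equivariant network and the functions that it can learn. Tensor powers of $\mathbb R^n$ are expressive, but a tensor of order $k$ has $n^k$ entries. Pearce-Crump (2025) proposed working with symmetric powers, and characterised all permutation equivariant linear maps between them. That work also observes that most models for symmetric tensors are built for Euclidean groups. This raises a basic question: how far must an equivariant network move away from symmetric tensors in order to be universal?

In this paper, we measure this distance by the number $m$ of factors in a hidden space
$$S^{k_1}(\mathbb R^n)\otimes\cdots\otimes S^{k_m}(\mathbb R^n).$$
Equivalently, $m$ bounds the number of rows in the Young diagrams of the hidden tensors. For $O(n)$, one factor is not enough in general. Invariant theory gives universality when $m$ is about $n$, but that many factors already contain every irreducible tensor. One might expect the required number to grow with $n$, just as the tensor order required by graph networks grows with the number of nodes.

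We show that it does not. Seven factors give universal $O(n)$-equivariant networks on symmetric tensors of all orders and in all dimensions. For an arbitrary compact group $G\le O(n)$, the least sufficient number of factors lies between $r/2$ and $2r+5$, where $r$ is the least number of vector variables whose invariants determine $G$ (Theorem 3.5).

The main step is a theorem about arbitrary families of trilinear forms (Theorem 5.2). It implies that a symmetric tensor can be recovered from its values, gradients and Hessians on the subspace that five generic vectors generate, even when that subspace is very small. We also obtain a dimension-free procedure for generating rings of vector invariants (Theorem 8.1). No classification of groups or algebras is used.

## 2. Related Work

Our results draw on two lines of research.

**Universal Equivariant Networks.** For finite groups, such as $S_n$, hidden layers that carry the regular representation give universality (Ravanbakhsh, 2020; Yarotsky, 2022), and polynomials in a single vector already contain this representation. Pacini et al. (2025) study the role of depth. For continuous groups, universality results and explicit parametrisations use tensor products of general representations (Bogatskiy et al., 2020; Dym & Maron, 2021; Gregory et al., 2024). The $O(n)$-invariants of a symmetric tensor are spanned by its contractions along multigraphs (Weyl, 1946; Kunisky et al., 2024). Evaluating these contractions directly creates intermediate tensors with no symmetry among their indices.

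**Laplacian Algebras.** Mendes & Radeschi (2020a,b) showed that algebras of polynomials that contain $|x|^2$ and are stable under the Laplacian correspond to partitions of the sphere into equidistant submanifolds. Such partitions need not come from a group (Ferus et al., 1981; Radeschi, 2014). Mendes & Radeschi (2020b) asked whether products and the Laplacian generate the invariants of $m\ge2$ vectors from those of one vector. They proved this for $m\ge n$, and for groups whose identity component is a torus. Their argument needs the gradients of invariants at $m$ generic points to span $\mathbb R^n$. No fixed $m$ guarantees this, and our work concerns the part of the space that is missed.

We borrow their density argument in Proposition 7.2(b). Our generated subspaces play the role of the generalised sections of Luna & Richardson (1979) and Gorodski et al. (2004), although no group acts in our setting. Section 6 is in the spirit of Singer (1960).

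## 3. Networks on Products of Symmetric Powers

Let $V=\mathbb R^n$, and identify $S^k(V)$ with the homogeneous polynomials of degree $k$ on $V$. Then
$$P^m_k:=\bigoplus_{k_1+\dots+k_m\le k}S^{k_1}(V)\otimes\cdots\otimes S^{k_m}(V)$$
is the space of polynomials of degree at most $k$ in $m$ vectors $v_1,\dots,v_m$. For $r\le m$ we have $P^r_k\subseteq P^m_k$. Let $G\le O(n)$ be compact.

**Definition 3.1.** An **$m$-factor $G$-network** is a composition of layers between spaces $(P^m_k)^c$, where $k$ and $c$ may change from layer to layer. Each layer is either a $G$-equivariant affine map or a product layer
$$(f_1,f_2,f_3,f_4,\dots)\mapsto(f_1f_2,f_3f_4,\dots).$$
A network is **scalar** if its output lies in $P^m_0=\mathbb R$.

These networks are **universal on $r$-factor inputs** if, for every compact $G$-invariant set $K\subseteq(P^r_k)^c$, every continuous equivariant map $K\to(P^m_l)^{c'}$ is a uniform limit of networks.

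One-factor inputs are tuples of symmetric tensors. Since networks can be run in parallel, their outputs are closed under sums, products and equivariant linear maps. We use the following form of the first fundamental theorem (Weyl, 1946; Howe, 1989).

**Fact 3.2.** The $O(n)$-invariant polynomials on $V^m$ are generated by the $\langle v_i,v_j\rangle$. Every $O(n)$-equivariant linear map $P^m_k\to P^m_l$ is the restriction of a polynomial in the operators $\langle v_i,v_j\rangle$, $\langle v_i,\partial_j\rangle$ and $\langle\partial_i,\partial_j\rangle$.

In particular, for fixed $m$, the number of weights between two channels is bounded by a polynomial in the order, independently of $n$. The next example restates a known property of Clifford systems (Ferus et al., 1981; Radeschi, 2014). It explains why we allow several factors.

**Example 3.3.** On $\mathbb R^8=\mathbb H^2$, let $C_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, and let $C_2,\dots,C_5$ be $\left(\begin{smallmatrix}0&u\\ \bar u&0\end{smallmatrix}\right)$ for $u=1,i,j,k$. The quadratic forms $q_a(x)=\langle C_ax,x\rangle$ satisfy
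$$\Delta q_a=0,\qquad\langle\nabla q_a,\nabla q_b\rangle=4\delta_{ab}|x|^2,$$
and so do the forms $-q_a$. By Fact 3.2, each channel of a one-factor $O(8)$-network equals $\Phi(|x|^2,\pm q_1,\dots,\pm q_5)$ on the input $\pm q$, with the same polynomial $\Phi$ for both signs. Hence scalar networks agree on $q$ and $-q$. However, the invariant $\operatorname{tr}(C_1\cdots C_5)=-8$ changes sign.

**Definition 3.4.** For $r\ge1$, the group $G$ is **$r$-closed** if it contains every orthogonal map that fixes all $G$-invariant polynomials on $V^r$.

The group $O(n)$ and the stabiliser of any family of symmetric tensors are $1$-closed. This includes $S_n$. The unitary and compact symplectic groups are $2$-closed, and every compact $G\le O(n)$ is $n$-closed. Our main result is the following.

**Theorem 3.5.** *Let $G\le O(n)$ be compact.*

*(a) If $G$ is $r$-closed and $m\ge2r+5$, then $m$-factor $G$-networks are universal on $r$-factor inputs. In particular, seven-factor $O(n)$-networks are universal on symmetric tensors, for every $n$.*

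*(b) If $m$-factor $G$-networks are universal on one-factor inputs, then $G$ is $2m$-closed.*

We prove it in Section 7.

## 4. Subspaces Generated by Vectors

We first describe a construction that we use over both $\mathbb R$ and $\mathbb C$. Let $V$ be a finite-dimensional space with a nondegenerate bilinear form $\beta$ and a set of polynomial maps $\omega:V^p\to V$, called **operations**. A subspace $D$ is **closed** if $\omega(D^p)\subseteq D$ for every operation. We assume that every closed $D$ has two properties:

1. $\beta(D,w)=0$ if and only if $\beta(w,D)=0$. We write $D^\perp$ for the space of such $w$.
2. For every operation $\omega$ and every $A\in D^p$, the differential $d\omega_A$ maps $(D^\perp)^p$ into $D^\perp$.

**Definition 4.1.** A **term** is an expression built from variables $x_1,\dots,x_\ell$ by linear combinations and operations. For $X\in V^\ell$, the values $\tau(X)$ of all terms form the smallest closed subspace $D_X$ that contains the entries of $X$. Put $W_X=D_X^\perp$. We call $X$ **regular** if $\dim D_X$ is maximal over $V^\ell$ and $V=D_X\oplus W_X$.

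The regular tuples form a Zariski open set $\Omega_\ell$, since they are described by the rank of the Gram matrix of the terms. On $\Omega_\ell$, the projection $\Pi_X$ onto $D_X$ along $W_X$ is a rational function of $X$ without poles.

**Lemma 4.2.** *Let $X\in\Omega_\ell$, $D=D_X$, $W=W_X$ and $Y=(y_1,\dots,y_\ell)\in W^\ell$.*

*(a) The regular tuples in $D^\ell$ are open and dense in $D^\ell$, and each of them generates $D$.*

*(b) The map $\delta_Y:=d\Pi_X(Y)|_D$ takes $D$ into $W$, and $d\tau_X(Y)=\delta_Y\tau(X)$ for every term $\tau$. Hence*
$$\delta_Yx_i=y_i,\qquad\delta_Y\omega(A)=d\omega_A(\delta_YA)\quad\text{for }A\in D^p.\tag{1}$$

*(c) For small real $s$, define $X(s)$ and $g(s)\in GL(V)$ by*
$$\dot X=gY,\qquad\dot g=[\dot\Pi,\Pi]\,g,\qquad X(0)=X,\quad g(0)=1,$$
*where $\Pi=\Pi_{X(s)}$. Then $g$ preserves $\beta$, maps $D$ and $W$ onto $D_{X(s)}$ and $W_{X(s)}$, and satisfies $\tau(X(s))=g(s)\tau(X)$ for every term. In particular, $g|_D$ commutes with the operations. Moreover, $\dot gD\subseteq W_{X(s)}$ and $\dot gW\subseteq D_{X(s)}$.*

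*Proof.* (a) These tuples form a nonempty Zariski open subset of $D^\ell$. Each generates a subspace of $D$ of dimension $\dim D$.

(b) Property 2 and induction on terms give $d\tau_X(Y)\in W$. Now differentiate $\tau=\Pi\tau$.

(c) This is the transport equation of Kato (1950). From $\Pi^2=\Pi$ we get $\dot\Pi=\dot\Pi\Pi+\Pi\dot\Pi$ and $\Pi\dot\Pi\Pi=0$. Hence $\Pi g$ and $g\Pi_X$ solve the same linear initial value problem, so they are equal. The operator $[\dot\Pi,\Pi]$ maps each of $D_{X(s)}$ and $W_{X(s)}$ into the other. This gives the last claim and shows that $g$ preserves $\beta$. Finally, $\dot X\in W_{X(s)}^\ell$, so (b) gives $\dot\tau=\dot\Pi\tau=[\dot\Pi,\Pi]\tau$. Therefore $\tau(X(s))=g(s)\tau(X)$. ∎

## 5. Four Generic Vectors

We now prove the structure theorem. Our induction produces bilinear forms that need not be symmetric, so we work in the following setting.

**Definition 5.1.** A **cubic system** consists of a finite-dimensional complex Hilbert space $V$, an antiunitary map $\sigma$ of $V$, and a linear space $\mathcal T$ of trilinear forms on $V$. We require $\mathcal T$ to be stable under permutations of the arguments and under $t\mapsto\overline{t(\sigma\,\cdot,\sigma\,\cdot,\sigma\,\cdot)}$.

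Take the inner product to be linear in its first argument, and put
$$\beta(u,v)=\langle u,\sigma v\rangle,\qquad\epsilon=\sigma^2,\qquad\beta(u*_tv,w)=t(u,v,w).$$
The operations of the system are $\epsilon$ and the products $*_t$ for $t\in\mathcal T$.

The map $\epsilon$ preserves $\beta$, and
$$\beta(v,u)=\beta(\epsilon u,v).\tag{2}$$
This gives Property 1 of Section 4. For closed $D$, each $t\in\mathcal T$ vanishes when two arguments lie in $D$ and the third lies in $D^\perp$. This gives Property 2.

Conjugation by $\sigma$ permutes the operations, so $\sigma$ permutes the closed subspaces. Call a tuple of the form $(v,\sigma v)$ or $(v,\sigma v,v',\sigma v')$ **balanced**. If $X$ is balanced, then $\sigma D_X=D_X$, and so $W_X$ is the Hermitian complement of $D_X$. The balanced tuples are real forms of $V^2$ and $V^4$, hence Zariski dense. It follows that $\Omega_2$ and $\Omega_4$ are nonempty.

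**Theorem 5.2.** *In any cubic system, $t(W_X,W_X,W_X)=0$ for all $X\in\Omega_4$ and all $t\in\mathcal T$.*

For $X\in\Omega_2$, let $\mathcal A_X$ be the unital algebra of operators on $W_X$ that is generated by $\epsilon$ and the maps $w\mapsto a*_tw$, for $a\in D_X$ and $t\in\mathcal T$.

The idea of the proof is as follows. We spend two vectors and decompose $W_X$ into simple $\mathcal A_X$-modules. The next lemma lets us discard the one-dimensional modules. Every other module has dimension at least two, so the two remaining vectors supply four vectors in the multiplicity spaces. We can then start again.

**Lemma 5.3.** *There is a nonempty Zariski open set $\Omega'\subseteq\Omega_2$ with the following property. If $X\in\Omega'$ is balanced and $z\in W_X$ is a common eigenvector of $\mathcal A_X$, then $t(W_X,W_X,z)=0$ for all $t\in\mathcal T$.*

The proof is given in Appendix A.

*Proof of Theorem 5.2.* We use induction on $\dim V$, the case $V=0$ being trivial. Fix a balanced pair $X\in\Omega'$, and write $D,W,\Pi,\mathcal A$ for the associated objects.

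**Step 1: the algebra.** The Hermitian adjoint of $w\mapsto a*_tw$ has the form $w\mapsto\epsilon^{-1}(\sigma a*_{\tilde t}w)$ with $\tilde t\in\mathcal T$. Hence $\mathcal A$ is a finite-dimensional $C^*$-algebra, and so it is a direct sum of matrix algebras. It is normalised by $\sigma$.

Let $q_0$ be the sum of the identity elements of the blocks of size one. For $j\ge1$, let $q_j$ be the sum of the $(1,j)$ matrix units of all blocks of size at least $\max(2,j)$. Put $p=q_1$ and $V_1=pW$. Then
$$1=q_0+\sum_{j\ge1}q_j^*q_j,\qquad q_j=pq_j\ \ (j\ge1),\tag{3}$$
and $(q_1,q_2):W\to V_1^2$ is onto. In particular, $\dim V_1\le\frac12\dim V$.

**Step 2: a smaller system.** The projection $\sigma p\sigma^{-1}$ has the same rank as $p$ in every block. Hence there is a unitary $u\in\mathcal A$ such that $\sigma_1:=u\sigma$ preserves $V_1$. Let $\mathcal T_1$ be spanned by the restrictions to $V_1$ of the forms
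$$t(h_1\,\cdot,h_2\,\cdot,h_3\,\cdot),\qquad t\in\mathcal T,\ h_1,h_2,h_3\in\mathcal A.\tag{4}$$
Since $\sigma$ normalises $\mathcal A$, the triple $(V_1,\sigma_1,\mathcal T_1)$ is a cubic system. For $x,y\in V_1$, $w\in W$ and $h\in\mathcal A$, its bilinear form satisfies
$$\beta_1(x,y)=\beta(u^{-1}x,y),\qquad\beta(w,hy)=\beta_1(h^\dagger w,y),\tag{5}$$
where $h^\dagger=pu(\sigma h\sigma^{-1})^*\in p\mathcal A$. So the product that belongs to (4) is
$$(x,y)\mapsto h_3^\dagger(1-\Pi)(h_1x*_th_2y).$$
The remaining operation is the restriction of $u(\sigma u\sigma^{-1})\epsilon\in\mathcal A$. Consequently, if $D'\supseteq D$ is closed in $V$, then $D'\cap V_1$ is closed in $V_1$.

**Step 3: the last two vectors.** Let $D'$ be generated by $X$ and $x_3,x_4\in V$, and put $W'=D'^\perp\subseteq W$. The four vectors
$$q_j(1-\Pi)x_i,\qquad j\in\{1,2\},\ i\in\{3,4\},$$
lie in $D'\cap V_1$. They define a linear surjection $V^2\to V_1^4$. So they form a regular quadruple of the smaller system for all $(x_3,x_4)$ in a nonempty Zariski open set. For such a choice, the induction hypothesis shows that $\mathcal T_1$ vanishes on the $\beta_1$-complement of $D'\cap V_1$.

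Both $W'$ and $D'\cap W$ are $\mathcal A$-stable. By (5), that complement therefore contains $q_jW'$ for every $j\ge1$. Now take $w_1,w_2,w_3\in W'$ and expand each argument of $t(w_1,w_2,w_3)$ using (3). The summands that involve $q_0$ vanish by Lemma 5.3, because $q_0W$ is spanned by common eigenvectors. Each other summand is a form (4) evaluated on vectors of the spaces $q_jW'$, so it also vanishes. Hence $t(W',W',W')=0$.

The quadruples $(X,x_3,x_4)$ treated above are Zariski dense in $V^4$. On $\Omega_4$, the conclusion is the vanishing of rational functions, so it holds everywhere. ∎

Complexifying, with $\sigma$ equal to complex conjugation, gives the real statement.

**Corollary 5.4.** *Let $\mathcal T$ be a set of trilinear forms on $\mathbb R^n$ that is stable under permutations of the arguments. For a dense open set of quadruples, the subalgebra $D$ that they generate under the products $*_t$ satisfies $D^\perp*_tD^\perp\subseteq D$ for every $t\in\mathcal T$.*

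**Example 5.5.** Two vectors are not enough. In the Jordan algebra of Hermitian $3\times3$ octonion matrices, any two elements can be moved by an automorphism into the subalgebra of complex Hermitian matrices. On the complement of this subalgebra, the cubic trace form is a nonzero multiple of $\operatorname{Re}(abc)$, where $a,b,c\in\mathbb C^\perp$ are the off-diagonal entries. It does not vanish identically.

## 6. Recovering a Tensor from Gradients and Hessians

We return to $V=\mathbb R^n$, with $\beta$ the inner product. Let $T=(T^\alpha)$ be a finite tuple of polynomials on $V^r$. We take as operations the partial gradients $\nabla_jT^\alpha:V^r\to V$.

If $D$ is closed and $A\in D^r$, then the Hessian of $T^\alpha$ at $A$ preserves $D^r$. Being symmetric, it also preserves $(D^\perp)^r$. So Section 4 applies. From now on, $\ell=r+4$.

**Lemma 6.1.** *If $X\in\Omega_\ell$ and $A\in D_X^r$, then the third derivative $d^3T_A$ vanishes when all three of its arguments lie in $W_X^r$.*

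*Proof.* First take $A=(x_1,\dots,x_r)$. The third partial derivatives of the $T^\alpha$ at $A$ give a permutation-stable set of trilinear forms on $V$. Their products are second derivatives of the operations at $A$, so $D_X$ is closed under them. By Corollary 5.4, the claim holds for each $A$ and a dense set of choices of the last four vectors. By continuity, it holds on all of $\Omega_\ell$ with $A=(x_1,\dots,x_r)$.

Now apply this to the regular tuples in $D_X^\ell$. By Lemma 4.2(a), the claim holds for a dense set of $A\in D_X^r$, and hence for all of them. ∎

**Proposition 6.2.** *Suppose that $X\in V^\ell$ is regular for both $T$ and $T'$ and generates the same subspace $D$ for both. If $T$ and $T'$ have the same values, gradients and Hessians at all points of $D^r$, then $T=T'$.*

*Proof.* Fix $Y\in W^\ell$, and consider the curve of Lemma 4.2(c) for $T$. Let $A\in D^r$. The gradient of $T^\alpha$ at $gA$ lies in $D_{X(s)}^r$, while $\dot gA\in W_{X(s)}^r$. Hence $T(g(s)A)=T(A)$.

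For $U,U'\in W^r$, we also have
$$\frac d{ds}\,d^2T_{gA}(gU,gU')=d^3T_{gA}(\dot gA,gU,gU')+d^2T_{gA}(\dot gU,gU')+d^2T_{gA}(gU,\dot gU').$$
The first summand vanishes by Lemma 6.1. The other two vanish because they pair $D_{X(s)}^r$ with $W_{X(s)}^r$. So $d\omega_{gA}(gU)=g\,d\omega_A(U)$ for every operation $\omega$. By (1) and induction on terms, the map $\delta_{gY}$ at $X(s)$ equals $g\delta_Yg^{-1}$.

Extend $\delta_Y$ by zero on $W$, and put $\Theta_Y=\delta_Y-\delta_Y^{\mathsf T}$. Since $\dot\Pi\Pi=\delta_{gY}$, the transport equation becomes $\dot g=g\Theta_Y$. Thus $g(s)=\exp(s\Theta_Y)$, and by analyticity in $s$,
$$T(\exp(\Theta_Y)A)=T(A)\qquad\text{for all }A\in D^r,\ Y\in W^\ell.\tag{6}$$

By (1), $\Theta_Y$ depends only on $X$, $Y$ and the gradients and Hessians on $D^r$. So (6) holds for $T'$ with the same $\Theta_Y$. At the point $((x_1,\dots,x_r),0)$, the map $(A,Y)\mapsto\exp(\Theta_Y)A$ has the surjective differential
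$$(A',Y)\mapsto A'+(y_1,\dots,y_r).$$
Hence $T=T'$ on a nonempty open set, and so everywhere. ∎

We now express this in terms of scalars. Let $Z$ be a further tuple of vectors $z_j$. A **word** is a finite, possibly empty, product of the $n\times n$ Hessian blocks $\nabla_i\nabla_jT^\alpha(\tau_1,\dots,\tau_r)$, where the $\tau$ are terms in $X$. A **marked vector** is a term or one of the $z_j$. The **basic invariants** of $(T,X,Z)$ are
$$T^\alpha(\tau_1,\dots,\tau_r),\qquad\operatorname{tr}h,\qquad\langle hu,v\rangle,$$
where $h$ is a word and $u,v$ are marked vectors. We index them by formal expressions, so that they can be compared between inputs. They determine $\dim D_X$, as the rank of a Gram matrix.

**Theorem 6.3.** *Let $X$ be regular for $T$, and let $X'$ be regular for $T'$. If $(T,X,Z)$ and $(T',X',Z')$ have the same basic invariants, then some $g\in O(n)$ satisfies $T'\circ g=T$, $gX=X'$ and $gZ=Z'$.*

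*Proof.* We use the trace criterion of Specht (1940), with marked vectors. The words are closed under transposition, so they give two semisimple representations of a free algebra.

Equality of the numbers $\langle hu,v\rangle$ gives an intertwining isometry between the submodules generated by the marked vectors, which matches these vectors. The orthogonal complements of these submodules then have equal characters, so they are isomorphic. Polar decomposition makes this isomorphism an isometry.

We obtain $g\in O(n)$ that matches all marked vectors and all words. Proposition 6.2 now applies to $T$ and $T'\circ g$. ∎

## 7. Universality

Let $m\ge2r+5$. Name the $m$ vector variables $X=(x_1,\dots,x_{r+4})$ and $Z=(z_1,z_2,\dots)$, so that $Z$ has at least $r+1$ entries. Let $\mathcal N$ be the set of maps $T\mapsto N(T)\in\mathbb R[V^m]$ that are computed by $m$-factor $O(n)$-networks.

**Lemma 7.1.** *Every basic invariant belongs to $\mathcal N$.*

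*Proof.* Linear substitutions of the vector variables, extraction of multihomogeneous parts, and the operators of Fact 3.2 are equivariant linear maps. Hence $\mathcal N$ is closed under the contraction
$$\{f,f'\}_z:=\langle\nabla_zf,\nabla_zf'\rangle=\tfrac12\big(\Delta_z(ff')-f\Delta_zf'-f'\Delta_zf\big)$$
in any one variable $z$. We store a term $\tau$ as $\langle\tau,z_1\rangle$ and a word $h$ as $\langle hz_1,z_2\rangle$. The terms $x_i$ and the empty word are available as biases. The following procedure produces everything else.

> **Procedure: Computing the Basic Invariants.**
>
> 1. If $\tau$ is stored, then $\{\langle\tau,z_j\rangle,f\}_{z_j}$ is the derivative of $f$ in $z_j$ along $\tau$. Since $\tau$ does not involve $Z$, Taylor's formula gives the substitution $z_j\mapsto z_j+\tau$.
> 2. If $\tau_1,\dots,\tau_r$ are stored, form $T^\alpha(\tau_1+z_1,\dots,\tau_r+z_r)$. Its parts of degree $0$, $1$ and $2$ in $Z$ give the value, the gradients and, after polarisation, the Hessian blocks at $(\tau_1,\dots,\tau_r)$. By induction, every term can be stored.
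> 3. Let $H$ be a Hessian block and $h$ a stored word. If $r=1$, then $H$ is symmetric and $\langle Hhz_1,z_2\rangle=\{\tfrac12\langle Hz_2,z_2\rangle,\langle hz_1,z_2\rangle\}_{z_2}$. If $r\ge2$, then $z_3$ is available and $\langle Hhz_1,z_2\rangle=\{\langle Hz_3,z_2\rangle,\langle hz_1,z_3\rangle\}_{z_3}$.
> 4. Apply $\langle\partial_{z_1},\partial_{z_2}\rangle$ to a stored word to obtain its trace. Substitute marked vectors for $z_1,z_2$ to obtain $\langle hu,v\rangle$. ∎

**Proposition 7.2.** *(a) If all scalar networks in $\mathcal N$ agree on $T$ and $T'$, then $T$ and $T'$ lie in the same $O(n)$-orbit.*

*(b) If $H$ is the stabiliser of $T$ in $O(n)$, then $\mathcal N(T):=\{N(T):N\in\mathcal N\}$ equals $\mathbb R[V^m]^H$.*

*Proof.* Let $S$ be the unit sphere of $V^m$, with its uniform measure.

(a) The integral over $S$ of a polynomial in the basic invariants is a scalar network. So every finite list of basic invariants has the same moments for $T$ and for $T'$. It therefore has the same distribution and the same image on $S$.

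By compactness, for each $(X,Z)\in S$ there is $(X',Z')\in S$ such that all basic invariants of $(T,X,Z)$ and $(T',X',Z')$ agree. The same holds with $T$ and $T'$ exchanged. Hence the maximal value of $\dim D_X$ is the same for both inputs. If we choose $X$ regular, then $X'$ is regular, and Theorem 6.3 applies.

(b) Equivariance gives $\mathcal N(T)\subseteq\mathbb R[V^m]^H$. Let $S^\circ\subseteq S$ be the set where $X$ is regular. It is open, $H$-invariant and of full measure. By Theorem 6.3, the common level set of $\mathcal N(T)$ through a point of $S^\circ$ is its $H$-orbit.

By the Stone–Weierstrass theorem, the uniform closure of $\mathcal N(T)$ contains every continuous $H$-invariant function that vanishes outside $S^\circ$. So $\mathcal N(T)$ is dense in $L^2(S)^H$.

The orthogonal projection of $L^2(S)$ onto the homogeneous polynomials of degree $k$ is $O(n)$-equivariant, so it maps $\mathcal N(T)$ into itself. The image is a dense linear subspace of the finite-dimensional space of $H$-invariants of degree $k$. It is therefore the whole space. ∎

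*Proof of Theorem 3.5.* (a) Let $\Phi$ be a finite generating set of $\mathbb R[V^r]^G$. Its stabiliser is $G$. Appending $\Phi$ to the input is a $G$-equivariant affine layer, so any $O(n)$-network applied to $(T,\Phi)$ is a $G$-network in $T$.

By Proposition 7.2(a), scalar $G$-networks separate the $G$-orbits in $K$. By the Stone–Weierstrass theorem, they are dense among the continuous invariant functions on $K$.

Let $F$ be continuous and equivariant, let $\eta>0$, and use an invariant norm on the output. For each $T\in K$, the value $F(T)$ is fixed by the stabiliser of $(T,\Phi)$. By Proposition 7.2(b), some network agrees with $F$ at $T$. It is then within $\eta$ of $F$ on an invariant neighbourhood of $T$.

Choose finitely many such networks $N_i$ whose neighbourhoods cover $K$, and a subordinate invariant partition of unity $\phi_i$. Then $\sum_i\phi_iN_i$ is within $\eta$ of $F$. Replacing each $\phi_i$ by a sufficiently close scalar network gives a network within $2\eta$ of $F$.

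(b) Let $H\le O(n)$ be the group that fixes all $G$-invariant polynomials on $V^{2m}$. Using an $O(n)$-invariant inner product, a $G$-equivariant linear map $P^m_k\to P^m_l$ is a $G$-invariant element of
$$P^m_k\otimes P^m_l\subseteq\mathbb R[V^{2m}].$$
So it is $H$-equivariant. Biases are $H$-invariant and product layers are $H$-equivariant, so every network is $H$-equivariant.

Now take $K$ to be the set of orthonormal bases of $V$, viewed as tuples of $n$ linear forms. Let $F$ be the distance to the $G$-orbit of the standard basis. Universality makes $F$ invariant under $H$, which forces $H=G$. ∎

## 8. Generalised Polarisations

Let $A\subseteq\mathbb R[V]$. Following Mendes & Radeschi (2020b), let $A^{(m)}$ be the smallest unital subalgebra of $\mathbb R[V^m]$ that contains $f(v_1)$ for $f\in A$, contains all $\langle v_i,v_j\rangle$, and is stable under the Laplacian $\Delta$ of $V^m$.

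They ask whether $A^{(m)}=\mathbb R[V^m]^G$ for $m\ge2$, when $A=\mathbb R[V]^G$ and $G$ is the largest orthogonal group with its orbits. The last condition says exactly that $G$ is $1$-closed.

**Theorem 8.1.** *Let $A\subseteq\mathbb R[V]$ be any set of polynomials, and let $H\le O(n)$ be the group that fixes each of them. Then $A^{(m)}=\mathbb R[V^m]^H$ for every $m\ge7$. In particular, the question of Mendes and Radeschi has a positive answer for all $m\ge7$.*

*Proof.* Clearly $A^{(m)}\subseteq\mathbb R[V^m]^H$. As operators,
$$[\Delta,[\Delta,\langle v_i,v_j\rangle]]=8\langle\partial_i,\partial_j\rangle.$$
Also, $[\langle\partial_j,\partial_j\rangle,\langle v_i,v_j\rangle]$ is a nonzero multiple of $\langle v_i,\partial_j\rangle$ plus a constant. By Fact 3.2, $A^{(m)}$ is therefore stable under all layers of an $O(n)$-network.

By Noetherianity, some finite tuple $T$ from $A$ has stabiliser $H$. Proposition 7.2(b) gives $\mathbb R[V^m]^H=\mathcal N(T)\subseteq A^{(m)}$. ∎

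This gives a test, with a fixed number of vector variables, for which algebras come from groups.

**Corollary 8.2.** *A subalgebra $A\subseteq\mathbb R[V]$ is the invariant ring of a compact subgroup of $O(n)$ if and only if $A^{(7)}\cap\mathbb R[V]=A$.*

*Proof.* By Theorem 8.1, the intersection is $\mathbb R[V]^H$. This is the smallest invariant ring that contains $A$. ∎

## 9. Conclusion

We showed that products of seven symmetric powers are enough for universal orthogonally equivariant networks on symmetric tensors, whatever their order and dimension. For a general compact group, the number of factors is governed, up to a constant factor, by the number of vectors whose invariants determine the group.

We do not bound the order or the depth that a given approximation requires. We also do not claim that seven is optimal. The least number of factors that works for every $O(n)$ lies between two and seven, and our argument does not settle the question of Mendes and Radeschi for $2\le m\le6$.

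## References

Bogatskiy, A., Anderson, B., Offermann, J., Roussi, M., Miller, D., and Kondor, R. Lorentz group equivariant neural network for particle physics. *ICML*, 2020.

Dym, N. and Maron, H. On the universality of rotation equivariant point cloud networks. *ICLR*, 2021.

Ferus, D., Karcher, H., and Münzner, H.-F. Cliffordalgebren und neue isoparametrische Hyperflächen. *Math. Z.*, 177, 1981.

Gorodski, C., Olmos, C., and Tojeiro, R. Copolarity of isometric actions. *Trans. Amer. Math. Soc.*, 356, 2004.

Gregory, W. G., Tonelli-Cueto, J., Marshall, N. F., Lee, A. S., and Villar, S. Tensor learning with orthogonal, Lorentz, and symplectic symmetries. arXiv:2406.01552, 2024.

Howe, R. Remarks on classical invariant theory. *Trans. Amer. Math. Soc.*, 313, 1989.

Kato, T. On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan*, 5, 1950.

Kunisky, D., Moore, C., and Wein, A. S. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735, 2024.

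Luna, D. and Richardson, R. W. A generalization of the Chevalley restriction theorem. *Duke Math. J.*, 46, 1979.

Mendes, R. A. E. and Radeschi, M. Laplacian algebras, manifold submetries and the Inverse Invariant Theory Problem. *Geom. Funct. Anal.*, 30, 2020a.

Mendes, R. A. E. and Radeschi, M. Maximality of Laplacian algebras, with applications to invariant theory. arXiv:2012.07914, 2020b.

Pacini, M., Petrache, M., Lepri, B., Trivedi, S., and Walters, R. On universality of deep equivariant networks. arXiv:2510.15814, 2025.

Pearce-Crump, E. Permutation equivariant neural networks for symmetric tensors. *ICML*, 2025. arXiv:2503.11276.

Radeschi, M. Clifford algebras and new singular Riemannian foliations in spheres. *Geom. Funct. Anal.*, 24, 2014.

Ravanbakhsh, S. Universal equivariant multilayer perceptrons. *ICML*, 2020.

Singer, I. M. Infinitesimally homogeneous spaces. *Comm. Pure Appl. Math.*, 13, 1960.

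Specht, W. Zur Theorie der Matrizen II. *Jahresber. Deutsch. Math.-Verein.*, 50, 1940.

Weyl, H. *The Classical Groups*. Princeton University Press, second edition, 1946.

Yarotsky, D. Universal approximations of invariant maps by neural networks. *Constr. Approx.*, 55, 2022.

## A. Supplementary Proof

*Proof of Lemma 5.3.* For $t\in\mathcal T$, let $t'$ be $t$ with its first two arguments exchanged. For $X\in\Omega_2$, write $D=D_X$ and $W=W_X$.

A **weight** of $X$ is the system of eigenvalues $\lambda=(\lambda_0,(\lambda_t)_{t\in\mathcal T})$ of a common eigenvector $z\in W$, so that
$$\epsilon z=\lambda_0z,\qquad a*_tz=\lambda_t(a)z\quad(a\in D).$$
We extend each $\lambda_t$ by zero on $W$. Thus weights lie in the fixed space $\mathbb C\times\operatorname{Hom}(\mathcal T,V^*)$. Define
$$t_\lambda(u,v,e)=t(u,v,e)-\lambda_t(u)\beta(v,e)-\lambda_{t'}(v)\beta(u,e),$$
$$E_\lambda=\{e\in D:\ \epsilon^{-1}e=\lambda_0e,\ \ t_\lambda(D,D,e)=0\text{ for all }t\in\mathcal T\}.$$

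**Step 1: each $E_\lambda$ is a plane, and there are finitely many.** For $e\in E_\lambda$, the kernel of $\beta(\cdot,e)$ in $D$ is closed. Hence $e\mapsto(\beta(x_1,e),\beta(x_2,e))$ is injective on $E_\lambda$.

Conversely, let $z$ have weight $\lambda$, and let $Y\in(\mathbb Cz)^2$. By (1), the map $\delta_Y$ takes values in $\mathbb Cz$, and
$$\delta_Ya=\beta(a,e)\,z\quad\text{for some }e\in E_\lambda.\tag{7}$$
So $\dim E_\lambda=2$, and every $e\in E_\lambda$ occurs in (7).

The definition of $E_\lambda$ uses only $D$, its form and its operations. It makes sense for every $\lambda\in\mathbb C\times\operatorname{Hom}(\mathcal T,D^*)$. We claim that only finitely many such $\lambda$ have $\dim E_\lambda\ge2$.

First, $\lambda_0$ is an eigenvalue of $\epsilon^{-1}$. Next, given $a\in D$, choose $0\ne e\in E_\lambda$ with $\beta(a,e)=0$. Then $\beta(a*_tb,e)=\lambda_t(a)\beta(b,e)$ for all $b\in D$. So $\lambda_t(a)$ is an eigenvalue of $b\mapsto a*_tb$ on $D$. Therefore $\xi-\lambda_t(a)$ divides the characteristic polynomial of this map, as a polynomial in $(\xi,a)$. Applying this to a basis of $\mathcal T$ proves the claim.

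The pairs $(X,\lambda)$ with $\lambda$ a weight of $X$ form a constructible set with finite fibres over $\Omega_2$. Over some nonempty Zariski open set $\Omega'$, it is a finite, possibly empty, unramified covering. So the weights and the planes $E_\lambda$ are locally holomorphic functions of $X$. Shrinking $\Omega'$, we may assume that $E:=\sum_\lambda E_\lambda$, summed over the weights, has constant dimension.

Let $X_0\in\Omega'$ be balanced. At $X_0$, the map $\sigma$ permutes the planes $E_\lambda$, so $\beta$ is nondegenerate on $E$. From now on we work on a small product of balls $\mathcal U$ around $X_0$. We choose it so that $\beta|_E$ stays nondegenerate and the weights are single-valued. The space $E$ is $\epsilon$-stable, and $D=B\oplus E$ with $B=D\cap E^\perp$. Let $P:D\to E$ be the corresponding projection.

**Step 2: the weights are constant and vanish on $E$.** When $X$ moves inside $D^2$, the spaces $D$ and $W$ do not change. So neither do the weights, nor $P$.

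When $X$ moves along a curve of Lemma 4.2(c), the map $g(s)$ identifies $D$ with $D_{X(s)}$, together with their forms and operations. Each weight of $X(s)$ pulls back to a continuous path in the finite set of Step 1, and such a path is constant. So $g(s)$ carries the weights, the planes $E_\lambda$ and $P$ at $X$ to those at $X(s)$.

Consider the function $f(X)=\lambda_t(x_1)$. The two observations above give $df(Y)=\lambda_t(y_1)$ for $Y\in D^2$, and $df(Y)=0=\lambda_t(y_1)$ for $Y\in W^2$. Hence $df(Y)=\lambda_t(y_1)$ for all $Y\in V^2$. So $f$ does not depend on $x_2$, and neither does its differential in $x_1$, which is $\lambda_t$. By symmetry, $\lambda_t$ does not depend on $x_1$. Since $\lambda_0$ is an eigenvalue of $\epsilon$, the weights are constant on $\mathcal U$.

Write $\lambda_t=\beta(c,\cdot)$ for a fixed vector $c$. Since $\lambda_t(W_X)=0$, we have $\Pi_Xc=c$ throughout $\mathcal U$. Hence $\delta_Yc=0$ for all $Y\in W^2$. Applying (7) to every weight gives
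$$\lambda_t(E)=0.\tag{8}$$

**Step 3: $Px_2$ depends only on $x_2$.** Put $e=Px_2$ and $b=x_2-e$, viewed as holomorphic functions of $X$. By Step 2,
$$(db(Y),de(Y))=\begin{cases}((1-P)y_2,\ Py_2)&\text{if }Y\in D^2,\\(\delta_Yb,\ \delta_Ye)&\text{if }Y\in W^2.\end{cases}$$
In both cases $\beta(db(Y),e)=0$. Taking the exterior derivative of this vanishing one-form gives
$$\beta(db(Y),de(Y'))=\beta(db(Y'),de(Y)).$$
By (2), we also have $\beta(de(Y),de(Y'))=\beta(\epsilon\,de(Y'),de(Y))$. Adding these identities, and setting $a=b+\epsilon e$, we obtain
$$\beta(y_2,de(Y'))=\beta(da(Y'),de(Y))\qquad\text{for all }Y,Y'\in V^2.\tag{9}$$

Suppose that $(x_1,a)$ generates $D$. The kernel of each $\delta_Y$ is closed, so the linear map $Y\mapsto(\delta_Yx_1,\delta_Ya)$ of $W^2$ is injective, and hence onto. Thus $da(W^2)=W$. Also $da(D^2)=D$, because $1-P+\epsilon P$ is invertible on $D$. So $da$ is onto $V$, and (9) shows that $de(Y)=0$ whenever $y_2=0$.

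By Lemma 4.2(a) and the invertibility of $1-P+\epsilon P$, the supposition holds on a dense subset of $D^2$ near each point of $\mathcal U$. It therefore holds on a dense subset of $\mathcal U$. By continuity, $e$ and $b$ depend only on $x_2$.

**Step 4: $e$ stays in a fixed subspace.** Define
$$U_\lambda=\{u\in V:\ t_\lambda(V,V,u)=0\text{ for all }t\in\mathcal T\},\qquad U=\sum_\lambda U_\lambda.$$
These spaces do not depend on $X\in\mathcal U$. Write $e=\sum_\lambda e_\lambda$ with $e_\lambda\in E_\lambda$. We have
$$t_\lambda(D,V,e_\lambda)=0.\tag{10}$$
Indeed, this holds by definition when the middle argument lies in $D$. When it lies in $W$, all three summands of $t_\lambda$ vanish.

Take $b\in B$ as the first argument in (10). Using (8), we get
$$t(b,v,e_\lambda)=\lambda_t(x_2)\,\beta(v,e_\lambda)\qquad\text{for all }v\in V.$$
Define operators $R_t$ on $V$ by $\beta(v,R_tu)=t(b,v,u)$. By Step 3, they depend only on $x_2$. The vector $e_\lambda$ lies in the joint eigenspace of $\epsilon^{-1}$ and the $R_t$ with eigenvalues $\lambda_0$ and $\lambda_t(x_2)$.

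For $x_2$ outside finitely many hyperplanes, distinct weights give distinct systems of eigenvalues. Then each $e_\lambda$ is determined by $x_2$ alone. By (10), $t_\lambda(x_1,V,e_\lambda)=0$ for all $x_1$ in a ball, so $e_\lambda\in U_\lambda$. By continuity, $e\in U$ throughout $\mathcal U$.

**Step 5: conclusion.** Let $z$ be a common eigenvector at $X_0$, and take $Y=(0,z)$. By (7), $\delta_Yb=0$. Hence
$$z=\delta_Yx_2=\delta_Ye=de(Y)\in U.$$
Every $\lambda_t$ vanishes on $W$, so the definition of $U_\lambda$ gives $t(W,W,U_\lambda)=0$. Therefore $t(W,W,z)=0$. ∎
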